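\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\fondplus}{FOND$^+$\xspace}
\newcommand{\sieve}{\textsc{Sieve}\xspace}
\newcommand{\sieveplus}{\textsc{Sieve}$^+$\xspace}
\newcommand{\tup}[1]{\langle #1 \rangle}

\title{A Short Proof of the Termination Theorem for\\
FOND Planning with Explicit Fairness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the verification of memoryless policies for finite, fully
observable non-deterministic (FOND) planning problems with conditional
fairness assumptions $A/B$. Rodriguez, Bonet, Sardi\~na, and Geffner showed
that such a policy is a solution exactly when a procedure that works backward
from the goal labels every state that the policy reaches. We give a short,
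self-contained proof of this theorem in its full generality. The labeling
reduces to two rules, after which each implication takes one paragraph. If all
reachable states are labeled, an infinite trajectory is unfair at the
recurrent state that was labeled first. Conversely, if a round-robin
trajectory through the unlabeled states is unfair at some state, that state
can be labeled next.
\end{abstract}

\section{Introduction}

In FOND planning, an agent that observes the current state must reach a goal
with actions whose outcomes it does not control \citep{cimatti}. Which
policies succeed depends on what is assumed about these outcomes. Strong
planning assumes nothing. Strong-cyclic planning assumes that an action
repeated forever in a state keeps producing each of its outcomes. Qualitative
numerical planning (QNP) makes the same assumption about the decrements of a
variable, but only when its increments eventually stop
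\citep{srivastava,bonet}.

The \fondplus model of \citet{source,journal} covers all three settings by
listing the assumptions in the input. Its central result
\citep[Theorem~16]{source} is that a policy is a solution iff every state it
reaches is labeled as \emph{terminating} by a procedure called \sieveplus. The
correctness of their planner and their NEXP bound for plan existence both rest
on this theorem.

Most of the work in their proof lies in showing that the labeling cannot stop
too early. For this, they specify a counterexample trajectory by three
properties, which treat ``fair'' and ``not fair'' states differently, and then
verify by cases that the trajectory is fair. We run the argument in the other
direction. We take a trajectory that simply rotates through the unlabeled
successors of each state. If the policy is a solution, this trajectory is
unfair at some state, and \emph{the witness of its unfairness is a
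justification for labeling that state.} The case distinction between fair and
not fair states then disappears from both implications. The setting is the
original one, with finitely many states, policies that map states to actions,
and arbitrary assumptions $A/B$. No earlier result is invoked.

The next two sections recall the model, and a third illustrates it. We then
state and prove the theorem, and close by comparing the proof with earlier
ones.

\section{FOND Planning}

A FOND problem $P$ determines a finite set $S$ of states, an initial state
$s_0$, a set of goal states, and a set $F(a,s)\subseteq S$ of outcomes for
each action $a$ and state $s$. This set is empty iff $a$ is not applicable in
$s$. A \textbf{policy} $\pi$ assigns actions to some of the non-goal states.

Fix a policy $\pi$. The \textbf{successors} of $s$ are the states in
$F(\pi(s),s)$. There are none if $\pi(s)$ is undefined, so goal states have no
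successors. A non-goal state without successors is a \textbf{dead end}. An
\textbf{edge} leads from a state to one of its successors, and a \textbf{path}
is a finite or infinite sequence of states, not necessarily distinct, joined
by edges. A \textbf{cycle on} $s$ is a path of positive length from $s$ to
$s$. A path \textbf{avoids} a set of states if it contains none of them.

A \textbf{trajectory} is a path that starts in $s_0$. It is \textbf{maximal}
if it is infinite or ends in a state without successors. A state is
\textbf{reachable} if it lies on some trajectory, and \textbf{recurrent} in a
trajectory if it occurs there infinitely often.

\section{\fondplus Planning}

\begin{definition}
A \textbf{\fondplus problem} $\tup{P,C}$ consists of a FOND problem $P$ and a
set $C$ of \textbf{fairness assumptions} $A/B$, where $A$ and $B$ are disjoint
sets of actions and those in $A$ are non-deterministic.
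\end{definition}

The assumption $A/B$ promises that the actions in $A$ behave fairly unless
actions in $B$ are executed infinitely often. Call $s$ a \textbf{$B$-state} if
$\pi(s)\in B$. As $S$ is finite, actions in $B$ are executed infinitely often
iff some $B$-state is recurrent. We phrase fairness
\citep[Definitions~9 and~10]{source} so as to name the state where a promise
is broken.

\begin{definition}[Fairness]\label{def:fair}
A trajectory is \textbf{unfair at} a recurrent state $u$ if there are an
assumption $A/B\in C$ and a successor $v$ of $u$ such that $\pi(u)\in A$, no
$B$-state is recurrent, and the edge $(u,v)$ is taken only finitely often. A
trajectory that is unfair at no state is \textbf{fair}.
\end{definition}

In particular, finite trajectories are fair.

\begin{definition}[Solutions]
The policy $\pi$ \textbf{solves} $\tup{P,C}$ if every fair maximal trajectory
contains a goal state.
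\end{definition}

\section{Example}

We use a variant of the four-state example of \citet{source}. The goal is $g$,
the policy selects the actions $a$, $b$, $c$ in the states $s_0$, $s_1$, $s_2$
respectively, and
\[
F(a,s_0)=\{s_1,s_2\},\qquad F(b,s_1)=F(c,s_2)=\{s_0,g\}.
\]
Omitting the braces around singletons, consider two sets of assumptions.
\begin{itemize}
\item For $C_1=\{b/\emptyset,\ c/b\}$, the policy is a solution. An infinite
trajectory is unfair at $s_1$ if $s_1$ is recurrent, and at $s_2$ otherwise.
\item For $C_2=\{b/c,\ c/b\}$, it is not. The trajectory $\rho$ that repeats
$s_0,s_1,s_0,s_2$ forever is fair, because both $b$ and $c$ recur in it.
\end{itemize}

\section{Termination and \sieveplus}

\sieveplus grows a set $T$ of labeled states in rounds. The following is
Definition~15 of \citet{source}, with the rounds of their footnote~1 written
out.

\begin{definition}[Termination]\label{def:term}
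Let $T\subseteq S$. A state $u$ is \textbf{$T$-fair} if there is an assumption
$A/B\in C$ with $\pi(u)\in A$ such that no cycle on $u$ that avoids $T$
contains a $B$-state. The state $u$ \textbf{qualifies} given $T$ if
\begin{enumerate}
\item it is a goal state,
\item it is $T$-fair and has a successor in $T$, or
\item it is not $T$-fair, it has successors, and they all lie in $T$.
\end{enumerate}
Let $T_0=\emptyset$, and obtain $T_{k+1}$ by adding to $T_k$ the states that
qualify given $T_k$. A state \textbf{terminates} if it belongs to some $T_k$.
\end{definition}

\begin{theorem}[\citealp{source}]\label{thm:main}
Let $\tup{P,C}$ be a \fondplus problem and $\pi$ a policy for $P$. Then $\pi$
solves $\tup{P,C}$ iff every reachable state terminates.
\end{theorem}

\begin{proof}
A reachable dead end makes both sides false: it ends a fair maximal trajectory
that misses the goal, and it never qualifies. So assume there is none. The
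maximal trajectories that miss the goal are then the infinite ones, and
\emph{$\pi$ is a solution iff every infinite trajectory is unfair.} Moreover,
a reachable state $u$ qualifies given $T$ iff
\begin{itemize}
\item[(a)] all successors of $u$ lie in $T$, or
\item[(b)] $u$ is $T$-fair and has a successor in $T$.
\end{itemize}
Indeed, (b) is clause~2, and clauses 1 and~3 imply (a). In turn, (a) implies
clause~1 if $u$ has no successors, and clause 2 or~3 otherwise.

\medskip\noindent
\textbf{Backward implication.}
Let every reachable state terminate, and let $\tau$ be an infinite trajectory.
Choose a recurrent state $u$ that is labeled earliest, so that $u$ qualifies
given a set $T=T_k$ that contains no recurrent state. A late enough segment of
$\tau$ is a cycle on $u$ that visits exactly the recurrent states, and so
avoids $T$. Hence (a) fails at $u$, and (b) holds, say with assumption $A/B$
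and successor $v\in T$. By (b), $\pi(u)\in A$ and the cycle contains no
$B$-state, so no $B$-state is recurrent. Neither is $v$, as $v\in T$. Thus
$\tau$ is unfair at $u$.

\medskip\noindent
\textbf{Forward implication.}
Let $\pi$ be a solution and $T$ the set of terminating states. Since $S$ is
finite, $T=T_k=T_{k+1}$ for some $k$, so no state outside $T$ qualifies given
$T$. By (a), every reachable state outside $T$ has a successor outside $T$.
Suppose there is such a state. Follow a trajectory to it, and continue forever
in \emph{round-robin} fashion: on successive visits to a state, move to its
successors outside $T$ in a fixed cyclic order. Then no recurrent state is in
$T$, and
\[
\text{every edge from a recurrent state to a state outside $T$ is taken
infinitely often.}\tag{$*$}
\]
Being infinite, the trajectory is unfair at some $u\notin T$, say with
assumption $A/B$ and successor $v$. By $(*)$, $v\in T$. By $(*)$ again, a path
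from $u$ that avoids $T$ visits only recurrent states, and hence no $B$-state.
As $\pi(u)\in A$, the state $u$ is $T$-fair and qualifies by (b), a
contradiction.
\end{proof}

The forward argument can be followed on the example. For $C_1$ and $T=\{g\}$,
round robin produces the trajectory $\rho$. It is unfair at $s_1$, so $s_1$ is
labeled. For $T=\{g,s_1\}$, round robin produces $s_0,s_2,s_0,s_2,\ldots$,
which is unfair at $s_2$, so $s_2$ is labeled. Rule (a) then labels $s_0$. For
$C_2$, the labeling stops at $T=\{g\}$, and round robin delivers the
counterexample $\rho$.

The example also shows why cycles must be allowed to repeat states, as they
are in the proof and in the planner of \citet{source}. If only simple cycles
counted, $s_1$ and $s_2$ would both be $\{g\}$-fair under $C_2$, and all
states would be labeled although the policy is not a solution.

\section{Related Work}

The proof draws on earlier work on \fondplus planning, on QNPs, and on the
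fair termination of programs. The closest argument is that of \citet{source}.
Our comparison and numbering refer to the long version of their conference
paper; we have not checked them against the later journal article
\citep{journal}. The model and the theorem are theirs, and so are two ideas
that we keep: examining the recurrent state that is labeled first, and
considering a trajectory that stays among the non-terminating states and keeps
using the edges available to it.

The simplification has two sources. First, rules (a) and (b) do not mention
states that are not fair. This removes the subcases from their backward
implication, of which ours is otherwise a condensed form. Second, our forward
implication examines a single state, which the hypothesis supplies together
with the assumption and the successor needed to label it. Their forward
implication asserts that a trajectory with three properties exists, and then
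establishes fairness at each of its recurrent states by cases. Here the
trajectory is given explicitly, and the property $(*)$ is immediate from its
definition. This also avoids a small, repairable slip. Their third property
asks a recurrent state that is not fair to be followed infinitely often by
each non-terminating successor, and only finitely often by some successor.
This cannot be arranged when no successor terminates, as with $s_0$ under
$C_2$.

\sieveplus descends from the \sieve test for QNPs of \citet{srivastava}, which
\citet{bonet} analyze through strongly connected components. Repeated pruning
of such components is also the classical way to find fair paths in a finite
graph \citep{emerson}, and \citet{aminof} treat unconditional action fairness
in planning by means of Rabin conditions. The proof above needs neither a
decomposition into components nor automata. Its two tools are standard. The
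round in which a state is labeled acts as a rank, as in the well-founded proof
rules for fair termination \citep{lehmann}. Round-robin scheduling is a
folklore way of showing that a finite run can be extended to a fair one, the
property that \citet{apt} call feasibility.

\section{Summary}

We have given a short proof that a memoryless policy solves a finite \fondplus
problem iff all the states it reaches terminate. Once dead ends are set aside,
\sieveplus labels a state either because all its successors are labeled or by
a single fairness rule. That rule and the definition of an unfair trajectory
are witnessed by the same data: a state, an assumption, and a successor. The
recurrent state that is labeled first turns a witness for the rule into a
witness of unfairness, and a round-robin trajectory turns a witness of
unfairness into one for the rule.

\begin{thebibliography}{9}

\bibitem[Aminof et~al.(2020)]{aminof}
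Aminof, B.; De~Giacomo, G.; and Rubin, S. 2020.
Stochastic Fairness and Language-Theoretic Fairness in Planning in
Nondeterministic Domains. In \emph{Proc.\ ICAPS}, 20--28.

\bibitem[Apt et~al.(1988)]{apt}
Apt, K.~R.; Francez, N.; and Katz, S. 1988.
Appraising Fairness in Languages for Distributed Programming.
\emph{Distributed Computing} 2: 226--241.

\bibitem[Bonet and Geffner(2020)]{bonet}
Bonet, B.; and Geffner, H. 2020.
Qualitative Numeric Planning: Reductions and Complexity.
\emph{Journal of Artificial Intelligence Research} 69: 923--961.

\bibitem[Cimatti et~al.(2003)]{cimatti}
Cimatti, A.; Pistore, M.; Roveri, M.; and Traverso, P. 2003.
Weak, Strong, and Strong Cyclic Planning via Symbolic Model Checking.
\emph{Artificial Intelligence} 147(1--2): 35--84.

\bibitem[Emerson and Lei(1987)]{emerson}
Emerson, E.~A.; and Lei, C.-L. 1987.
Modalities for Model Checking: Branching Time Logic Strikes Back.
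\emph{Science of Computer Programming} 8(3): 275--306.

\bibitem[Lehmann et~al.(1981)]{lehmann}
Lehmann, D.; Pnueli, A.; and Stavi, J. 1981.
Impartiality, Justice and Fairness: The Ethics of Concurrent Termination.
In \emph{Proc.\ ICALP}, LNCS 115, 264--277.

\bibitem[Rodriguez et~al.(2021)]{source}
Rodriguez, I.~D.; Bonet, B.; Sardi\~na, S.; and Geffner, H. 2021.
Flexible FOND Planning with Explicit Fairness Assumptions.
In \emph{Proc.\ ICAPS}. Long version: arXiv:2103.08391.

\bibitem[Rodriguez et~al.(2022)]{journal}
Rodriguez, I.~D.; Bonet, B.; Sardi\~na, S.; and Geffner, H. 2022.
FOND Planning with Explicit Fairness Assumptions.
\emph{Journal of Artificial Intelligence Research} 74: 887--916.

\bibitem[Srivastava et~al.(2011)]{srivastava}
Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011.
Qualitative Numeric Planning. In \emph{Proc.\ AAAI}.

\end{thebibliography}

\end{document}
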